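\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,stmaryrd,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\mex}{mex}
\DeclareMathOperator{\out}{out}
\newcommand{\SG}{\mathbb{SG}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathsf{P}}
\newcommand{\cL}{\mathsf{L}}
\newcommand{\br}[1]{\llbracket #1 \rrbracket}
\newcommand{\op}{\mathord{\langle}}
\newcommand{\cl}{\mathord{\rangle}}

\title{The complexity of Impartial chess on arbitrary partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Impartial chess, two players take turns moving one chess piece away from the top-left box of the Young diagram of a partition of $n$. We solve the game King on every partition. An explicit rule gives its Sprague-Grundy value in $O(k)$ arithmetic operations from the $k$ corners of the diagram. From the list of parts, $\Theta(\sqrt n)$ operations are necessary and sufficient for a deterministic algorithm in the worst case.

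In contrast, when the input is the Young diagram, deciding the winner of Queen (Wythoff's game on a partition) is $\cP$-complete. So is determining the Sprague-Grundy value of Rook (two-pile Nim on a partition), although its winner is given by a simple known criterion. For each of the six pieces, both the winner and the Sprague-Grundy value are thereby classified as computable in logarithmic space or $\cP$-complete.
\end{abstract}

\section{Introduction and background}

A finite impartial game can be solved at two levels. One may ask which player wins from a given position, or one may ask for the Sprague-Grundy value of the position, which also decides the winner of any disjunctive sum in which it occurs. We refer to \cite{Siegel} for the general theory. When the positions are integer partitions, there is the further question of how much of the shape one has to inspect, and how complicated the dependence on the shape can be.

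Several games on partitions have been studied recently \cite{GIK,LCTR,Chess,PNim,CRIM}. Gottlieb, Krnc and Mur\v{s}i\v{c} \cite{LCTR} proved that in LCTR and Downright the values propagate along diagonals, so that the value of a partition of $n$ can be found in $O(\log n)$ time units. Downright is played by a king that may not move diagonally. They observed that restoring the diagonal move appears to make the game much harder, and they proposed the study of Berlekamp's Impartial chess on arbitrary partitions. This family contains two classical games: on rectangles, Rook is two-pile Nim and Queen is Wythoff's game \cite{Wythoff}.

The same authors took up the problem in \cite{Chess}, which is the closest earlier work. They reduced Pawn and Knight to Downright and characterized the losing positions of Rook. For King they treated rectangles (following Berlekamp), staircases, and partitions satisfying certain evenness conditions. They found the values of Rook on certain generalized staircases, and gave reasons to expect Queen to be difficult. This left the winner and the value of King, the value of Rook, and both questions for Queen.

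We determine the complexity of all of these; see Table~\ref{tab:main}. For King we give a formula for the losing positions and a rule for all Sprague-Grundy values. The rule takes $O(k)$ time units when the partition is given by its $k$ corners. When the partition is given as a list of parts, it takes $O(\sqrt n)$ time units, and no deterministic algorithm does asymptotically better in the worst case. So King is provably harder than Downright, but it can be solved without visiting most of the board. Rook and Queen behave differently: the boundary of a diagram can make them evaluate any Boolean circuit. Unless $\cL=\cP$, no rule that can be evaluated in logarithmic space gives the values of Rook or the winner of Queen.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
piece & winner & Sprague-Grundy value\\ \hline\hline
Pawn, Knight, Bishop & in $\cL$, from \cite{LCTR,Chess} & in $\cL$, from \cite{LCTR,Chess}\\
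King & in $\cL$ (Theorem~\ref{thm:kingtime}) & in $\cL$ (Theorem~\ref{thm:kingtime})\\
Rook & in $\cL$, from \cite{Chess} & $\cP$-complete (Theorem~\ref{thm:rook})\\
Queen & $\cP$-complete (Theorem~\ref{thm:queen}) & $\cP$-complete (Theorem~\ref{thm:queen})
\end{tabular}
\caption{Impartial chess under normal play, with the Young diagram as input.}
\label{tab:main}
\end{table}

The losing positions of King obey a local rule that also arises in toggling independent sets \cite{JR,DJMM} and in the Rule 201 cellular automaton \cite{WKPG}. We borrow from \cite{JR,DJMM} the two commuting successor maps of Lemma~\ref{lem:succ}. What we add for King is the treatment of an arbitrary boundary and of the nonzero values. Games on lattices were known to perform computations when their moves are designed for the purpose \cite{Fink,LW,GV}. Here the moves are the classical ones, and only the shape of the board is at our disposal. A gap between the complexity of the winner and that of the value, such as we find for Rook, was established for Undirected Geography by Burke, Ferland and Teng \cite{BFT}.

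Section~\ref{sec:prelim} fixes notation. In Section~\ref{sec:king} we solve King, and in Section~\ref{sec:kingtime} we determine its complexity. Sections~\ref{sec:rook} and~\ref{sec:queen} treat Rook and Queen. Section~\ref{sec:class} collects the classification and discusses mis\`ere play, and Section~\ref{sec:open} lists some open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Young diagrams and boards}

Let $\lambda=\br{\lambda_1,\dots,\lambda_r}$ be a partition of $n\ge1$. Its \emph{exponential representation} is $\br{q_1^{m_1},\dots,q_k^{m_k}}$, where $q_1>\dots>q_k$ are the distinct parts and $m_1,\dots,m_k$ are their multiplicities. The \emph{staircase} with $r$ rows is $\br{r,r-1,\dots,1}$.

We turn diagrams through a half-turn, so that moves decrease coordinates. Order $\Z^2$ coordinatewise. A \emph{board} is an upward closed set $U\subseteq\Z^2$ such that $\{z'\in U: z'\le z\}$ is finite for every $z\in U$. This finite set is a rotated Young diagram whose first box is $z$. The minimal elements of $U$ are its \emph{corners}. To $\lambda$ we associate the board $U_\lambda$ with corners
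\[
c_\ell=(1-q_\ell,\;1-m_1-\dots-m_\ell),\qquad 1\le \ell\le k.
\]
The diagram below the origin is then $\lambda$. Words such as ``row'', ``left'' and ``bottom'' refer to the plane $\Z^2$ whenever we speak of a board.

\subsection{Impartial chess and Sprague-Grundy values}

A piece is a set of vectors, and it may move from $z\in U$ to $z-m$ whenever $m$ is one of these vectors and $z-m\in U$. King has the vectors $(1,0)$, $(0,1)$, $(1,1)$. Rook has all positive multiples of the first two, Bishop has those of the third, and Queen has those of all three. Downright, Pawn and Knight have the sets $\{(1,0),(0,1)\}$, $\{(1,0),(1,1)\}$ and $\{(1,2),(2,1)\}$. The game on $\lambda$ starts at the origin of $U_\lambda$. Except in Section~\ref{sec:class}, play is normal, so a player who cannot move loses.

The positions reachable from $z$ in one move are its \emph{options}. The \emph{value} $\SG(z)$ is the $\mex$ of the values of the options, that is, the least nonnegative integer not among them. Positions of value $0$ are \emph{losing}, or $\PP$-positions, and the others are $\NN$-positions. The $\PP$-positions form the unique set $K$ such that no position in $K$ has an option in $K$ and every other position has one. A sum of two games is losing if and only if their values are equal.

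\subsection{Complexity theory}

Running times are counted in \emph{time units}, as in \cite{LCTR}. In one unit we may read or store an integer, add, subtract or compare two integers, or double, halve or find the parity of an integer. A list is given together with its length and can be read in any order.

For statements about the classes $\cL$ (logarithmic space) and $\cP$ (polynomial time), the input is the Young diagram, so its size is $n$. Reductions use logarithmic space. The decision problem for values asks whether the value equals a given integer. All problems in Table~\ref{tab:main} lie in $\cP$, by evaluating the boxes one at a time. Both hardness proofs start from the following kind of game.

\begin{definition}
A \emph{network} is a directed graph on $\{1,\dots,N\}$ whose arcs, regarded as moves, go from larger to smaller vertices, with the following properties.
\begin{enumerate}
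\item The underlying graph is simple and triangle-free, and all indegrees and outdegrees are at most $2$.
\item Each end of each arc carries a \emph{port} in $\{1,2,3\}$. The two ends of an arc have different ports, and so do any two ends at the same vertex.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:network}
It is $\cP$-hard to decide whether the vertex $N$ of a network is a $\PP$-position.
\end{lemma}

\begin{proof}
It is $\cP$-hard to evaluate a circuit of NOR gates of fan-in at most two, listed in topological order with the output last \cite{Ladner,GHR}. Allow a move from each gate to each of its arguments, and from each false input to a new terminal vertex. The true gates are then exactly the gates that are $\PP$-positions.

Replace each vertex of indegree $f$ by a directed path on $2f+1$ vertices. The last vertex of the path keeps the outgoing arcs, and the incoming arcs are attached at distances $2,4,\dots,2f$ from it. Every vertex now meets at most three arcs, and at most two in each direction. Give the ends at each vertex distinct ports. Then subdivide every arc twice. The graph becomes simple and triangle-free, and the four new ends along each old arc can be given ports so that consecutive ends differ. These operations preserve outcomes. They can be carried out in logarithmic space, together with a topological numbering that puts the output last.
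\end{proof}

\section{King}\label{sec:king}

Throughout this section we play King on $U=U_\lambda$. All values lie in $\{0,1,2,3\}$. We show that the losing positions form a deformed square grid, and that the other values travel along the lines of this grid.

\subsection{Losing positions}

Up to a change of coordinates, the first two parts of the next lemma are Lemma~2.2 and Proposition~2.5 of \cite{DJMM}. We include the proof because our board has a boundary.

\begin{lemma}\label{lem:succ}
Let $p$ be a $\PP$-position.
\begin{enumerate}
\item There are unique $a(p),b(p)\in\{0,1\}$ such that $\alpha(p)=p+(2,a(p))$ and $\beta(p)=p+(b(p),2)$ are $\PP$-positions.
\item We have $a(\beta(p))=a(p)$ and $b(\alpha(p))=b(p)$. In particular, $\alpha$ and $\beta$ commute.
\item If $p-(0,1)\in U$, then $p=\beta(p')$ for some $\PP$-position $p'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Translate so that $p=(0,0)$. In (1) and (2), symmetry lets us consider only $a$.

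(1) The positions $(1,0)$ and $(1,1)$ are in $\NN$. Hence $(2,1)$ is in $\PP$ exactly when its remaining option $(2,0)$ is not.

(2) Write $b=b(p)$. If $a(p)=1$, then $(b+2,2)$ has the losing option $(2,1)$, so $a(\beta(p))=1$. Let $a(p)=0$. The options of $(b+2,2)$ are $(b+1,2)$, $(b+2,1)$ and $(b+1,1)$. The first has a move to $(b,2)$, the second to $(2,0)$, and the third to $(0,0)$ or $(2,0)$. So all three are in $\NN$, and $a(\beta(p))=0$.

(3) The $\NN$-position $(0,-1)$ has a losing option $p'$. It is not $(-1,-1)$, which would be an option of $p$. So it is $(0,-2)$ or $(-1,-2)$, and $\beta(p')=p$.
\end{proof}

We encode the boundary by a word in letters $C^a_h$ and $R^b_v$. The superscript, which is $0$ or $1$, is the \emph{type} of the letter. The subscript, which is $1$, $2$ or $3$, is its \emph{signal}. Two of the letters are written as \emph{brackets}:
\[
\op=R^0_1,\qquad \cl=C^0_1.
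\]

\begin{definition}
For $1\le\ell<k$ write $c_{\ell+1}-c_\ell=(w_\ell,-d_\ell)$, and put $\mu_\ell=\lceil w_\ell/2\rceil$ and $\nu_\ell=\lceil d_\ell/2\rceil$. Let $W_\ell=\cl^{\mu_\ell-1}\,V_\ell\,\op^{\nu_\ell-1}$, where the two-letter word $V_\ell$ is given by
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cc}
 & d_\ell\text{ even} & d_\ell\text{ odd}\\ \hline
w_\ell\text{ even} & \cl\ \op & C^1_1R^0_2\\
w_\ell\text{ odd} & C^0_2R^1_1 & C^1_1R^1_1
\end{array}
\]
The \emph{boundary word} of $\lambda$ is the two-way infinite word
\[
W=\cdots\op\op\op\;W_1W_2\cdots W_{k-1}\;\cl\cl\cl\cdots .
\]
\end{definition}

Number the $C$-letters $0,1,2,\dots$ from left to right. Number the $R$-letters by consecutive integers increasing from right to left, so that the last letter of the initial infinite run has number $0$. Let $a_i$ be the type of $C$-letter $i$, and $b_j$ the type of $R$-letter $j$. Define $A$ and $B$ by
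\[
A(0)=B(0)=0,\qquad A(i+1)=A(i)+a_i,\qquad B(j+1)=B(j)+b_j.
\]
Let $\Lambda$ be the set of pairs $(i,j)$ such that $R$-letter $j$ precedes $C$-letter $i$. It is the board with corners $\gamma_1=(0,0)$ and $\gamma_{\ell+1}=\gamma_\ell+(\mu_\ell,-\nu_\ell)$. For $(i,j)\in\Lambda$ put
\begin{gather}
p(i,j)=c_1+\bigl(2i+B(j),\;2j+A(i)\bigr),\label{eq:p}\\
h(i,j)=\SG\bigl(p(i,j)+(1,0)\bigr),\qquad v(i,j)=\SG\bigl(p(i,j)+(0,1)\bigr).\nonumber
\end{gather}

\begin{theorem}\label{thm:kingP}
The $\PP$-positions of King on $U_\lambda$ are exactly the points $p(i,j)$ with $(i,j)\in\Lambda$. If $(i,j-1)\notin\Lambda$, then $h(i,j)$ is the signal of $C$-letter $i$. If $(i-1,j)\notin\Lambda$, then $v(i,j)$ is the signal of $R$-letter $j$.
\end{theorem}

\begin{proof}
Fix $\ell<k$, drop it from $w,d,\mu,\nu$, and let $J=c_\ell+(w,0)=c_{\ell+1}+(0,d)$. From $c_\ell+(s,0)$ with $0\le s<w$ there are only horizontal moves, so its value is $s\bmod 2$. The same value is taken at $c_{\ell+1}+(0,s)$ for $0\le s<d$. The position $J$ has no diagonal move. Hence $\SG(J)$ is $0$ if $w,d$ are both even, $1$ if both are odd, and $2$ otherwise.

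We claim that $J^*=J+(w\bmod2,\,d\bmod2)$ is in $\PP$. This is clear if $w,d$ are even. If both are odd, the options of $J^*$ are $J$, $J+(1,0)$ and $J+(0,1)$, and the last two have moves to the $\PP$-positions $J-(0,1)$ and $J-(1,0)$. If $w$ is odd and $d$ is even, the options are $J$, $J-(0,1)$ and $J+(1,-1)$, and the last two have moves to the $\PP$-position $J-(0,2)$. The remaining case is symmetric.

It follows that $\alpha^s(c_\ell)=c_\ell+(2s,0)$ for $s<\mu$, that $\beta^s(c_{\ell+1})=c_{\ell+1}+(0,2s)$ for $s<\nu$, and that
\begin{equation}\label{eq:glue}
\alpha^{\mu}(c_\ell)=J^*=\beta^{\nu}(c_{\ell+1}).
\end{equation}
For $s<\mu-1$ we have $a(\alpha^s(c_\ell))=0$, and for $s=\mu-1$ we have $a(\alpha^s(c_\ell))=d\bmod 2$. The value immediately to the right of $\alpha^s(c_\ell)$ is $1$, except that it is $\SG(J)$ when $s=\mu-1$ and $w$ is odd. These are precisely the types and signals of the $C$-letters of $W_\ell$. The $R$-letters are symmetric. The two infinite runs correspond in the same way to the positions $c_k+(2s,0)$ and $c_1+(0,2s)$ with $s\ge0$.

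Define $\tilde p(\gamma_\ell+(s,t))=\alpha^s\beta^t(c_\ell)$ for $s,t\ge0$. This is well defined on $\Lambda$. Indeed, the corners below a point of $\Lambda$ are consecutive. A point above both $\gamma_\ell$ and $\gamma_{\ell+1}$ is above $\gamma_\ell+(\mu_\ell,0)=\gamma_{\ell+1}+(0,\nu_\ell)$, so its two definitions agree by \eqref{eq:glue} and commutativity. Lemma~\ref{lem:succ}(2) and the previous paragraph give $a(\tilde p(i,j))=a_i$ and $b(\tilde p(i,j))=b_j$. Thus $\tilde p$ and $p$ have the same increments and agree at $(0,0)$, so they are equal. This shows that every $p(i,j)$ is in $\PP$, and proves the statements on signals.

By Lemma~\ref{lem:succ}(3), every $\PP$-position is obtained by iterating $\beta$ from a $\PP$-position at the bottom of a column. All of those were listed above and have the form $\alpha^s(c_\ell)$.
\end{proof}

\subsection{Propagation of the nonzero values}

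A \emph{swap} replaces two adjacent letters $R^b_vC^a_h$ by $C^a_{h'}R^b_{v'}$, according to the following rules.
\begin{itemize}
\item[(S1)] If $a=b=1$, then $h'=v'=1$ when $1\in\{h,v\}$, and $h'=v'=2$ otherwise.
\item[(S2)] In all other cases, a letter changes its signal exactly when $h=v$ and the \emph{other} letter has type $0$. The change is $1\mapsto3$, $2\mapsto3$, $3\mapsto2$.
\end{itemize}

\begin{lemma}\label{lem:swap}
Let $(i,j)\in\Lambda$. The swap with $a=a_i$, $b=b_j$, $h=h(i,j)$ and $v=v(i,j)$ gives $h'=h(i,j+1)$ and $v'=v(i+1,j)$.
\end{lemma}

\begin{proof}
Translate $p(i,j)$ to the origin, so that $(0,0)$, $(2,a)$ and $(b,2)$ are in $\PP$. Put $f=\SG(1,1)=\mex\{0,h,v\}$. We must show that $h'=\SG(b+1,2)$ and $v'=\SG(2,a+1)$ obey the rules.

If $a=b=1$, both equal $\SG(2,2)=\mex\{0,f\}$. Since $f=1$ exactly when $1\notin\{h,v\}$, we get (S1).

Otherwise we may assume by symmetry that $a=0$. Then $v'=\mex\{0,f,h\}$ is the element of $\{1,2,3\}$ other than $f$ and $h$. If $h\ne v$, this is $v$. If $h=v$ is $1$, $2$ or $3$, then $f$ is $2$, $1$ or $1$, and $v'$ is $3$, $3$ or $2$. If $b=0$, the same argument applies to $h'$. If $b=1$, then $h'=\mex\{0,f,v'\}=h$.
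\end{proof}

To \emph{sort} a finite word, perform swaps until all $C$-letters precede all $R$-letters. We think of a letter as keeping its identity when its signal changes. Each $C$-letter meets the $R$-letters on its left from the nearest to the farthest, and similarly for each $R$-letter. By induction on their original distance, the signals with which two letters meet depend only on the factor that they span, and not on the order of the swaps.

If $u$ ends in a $C$-letter, let $\out(u)$ be the signal of that letter after sorting $u$. Let $\bar u$ be the \emph{mirror image} of a word $u$, obtained by reversing it and interchanging $R$ and $C$. The rules are invariant under mirror images.

By Theorem~\ref{thm:kingP} and Lemma~\ref{lem:swap}, $C$-letter $i$ and $R$-letter $j$ meet with signals $h(i,j)$ and $v(i,j)$. So if $RuC$ is the factor of $W$ that they span, then
\begin{equation}\label{eq:hv}
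h(i,j)=\out(uC),\qquad v(i,j)=\out\bigl(\overline{Ru}\bigr).
\end{equation}
It remains to evaluate $\out$ without sorting. Call a finite word \emph{initial} if it uses only the letters $\op,\cl,R^0_2,C^0_2,R^1_1,C^1_1$. Factors of $W$ and their mirror images are initial. We match the brackets of an initial word in the usual way, and note that every unmatched $\cl$ precedes every unmatched $\op$.

\subsection{Letters of type zero}

A letter of type $0$ that is not a bracket is \emph{plain}. The \emph{label} of a plain letter $C^0_s$ is $s$, and the label of a plain letter $R^0_s$ is $5-s$.

We associate to an initial word $u$ a sequence $L(u)$ of twos and threes. First delete all letters of type $1$. What remains splits into \emph{items}: the outermost factors $\op u'\cl$ bounded by matched brackets, and the single letters outside them. The sequence $L(u)$ is the concatenation of the following contributions of the items.
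\begin{itemize}
\item A plain letter contributes its label, and an unmatched bracket contributes nothing.
\item An item $\op u'\cl$ contributes $L(u')$ with $3,2$ inserted after the first $c(u')$ entries, where $c(u')$ is the number of $C$-letters in $u'$, brackets included.
\end{itemize}

\begin{lemma}\label{lem:zero}
After an initial word $u$ is sorted, the remaining brackets are exactly the unmatched brackets of $u$, and the labels of the plain letters spell $L(u)$.

In particular, suppose that $u$ ends in a $C$-letter of type $0$. If this letter is an unmatched bracket, then $\out(u)=1$. Otherwise $\out(u)$ is the $t$th entry of $L(u)$, where $t$ counts the $C$-letters of type $0$ in $u$ that are not unmatched brackets.
\end{lemma}

\begin{proof}
A letter of type $1$ never changes a letter of type $0$, so we may assume that all letters have type $0$. By (S2) there are three kinds of swap. A bracket and a plain letter pass each other unchanged. Two plain letters $R^0_vC^0_h$ become $C^0_{5-v}R^0_{5-h}$, so their labels read $5-v,h$ both before and after. Finally, $\op\cl$ becomes $C^0_3R^0_3$, with labels $3,2$. Only the last kind changes the set of brackets or the sequence of labels.

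We use induction on the length. To sort an item $\op u'\cl$, first sort $u'$, which makes all its letters plain. Move $\op$ past the $c(u')$ letters $C$, move $\cl$ past the letters $R$, and swap the two brackets. This inserts $3,2$ at the stated place. To sort a general word, first sort each item. The remaining brackets are the unmatched ones. No two of them ever meet, so the sequence of labels does not change again.

The last assertion follows because the $C$-letters keep their order and come first in the sorted word.
\end{proof}

\subsection{Letters of type one}

A letter of type $1$ loses the signal $1$ exactly when it meets a bracket, and it can gain the signal $1$ only from another letter of type $1$.

The \emph{height} of a prefix of a word is its number of letters $\op$ minus its number of letters $\cl$. A word is \emph{lit} if some letter of type $1$ and signal $1$ ends a prefix of minimum height. The minimum is over all prefixes, including the empty one.

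\begin{lemma}\label{lem:lit}
Suppose that $u$ begins with an $R$-letter of type $1$ and ends with a $C$-letter of type $1$. Then $\out(u)=1$ if $u$ is lit, and $\out(u)=2$ otherwise.
\end{lemma}

\begin{proof}
We first show that a swap does not change whether a word is lit. It can change only the height of the prefix ending between the two letters. Both before and after the swap, that height is at least the height of one of the two neighbouring prefixes. So the minimum height is unchanged, and we need only consider a letter of type $1$ taking part in the swap.

If its partner is a bracket, the letter is not at minimum height before the swap, and it does not have signal $1$ afterwards. If its partner is plain, it keeps its height and neither gains nor loses the signal $1$. If its partner has type $1$, the two letters are at the same height, and by (S1) one of them has signal $1$ afterwards exactly when one had it before. This proves the invariance.

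Let $R$ and $C$ be the first and last letters of $u$. Perform all swaps except theirs. The word now consists of some $C$-letters, then $RC$, then some $R$-letters. Thus $R$ and $C$ are at minimum height. Suppose a letter of type $1$ to the left of $R$ has signal $1$ and is at minimum height. Its last swap was with $R$, so $R$ had signal $1$ after that swap. No bracket lies between the two, so $R$ still has signal $1$. A symmetric statement holds to the right of $C$. Hence the word is lit exactly when $R$ or $C$ has signal $1$, and (S1) finishes the proof.
\end{proof}

\begin{lemma}\label{lem:one}
Let $u$ be an initial word ending in $C^1_1$.
\begin{enumerate}
\item Let $R$ be the leftmost $R$-letter of $u$ that has type $1$ or is an unmatched bracket. Then $\out(u)=1$ if and only if either $R$ does not exist, or $R$ has type $1$ and the suffix starting at $R$ is lit.
\item Suppose $\out(u)\neq1$. Let $R'$ be the leftmost $R$-letter that is not an unmatched bracket, and let $u'$ be the suffix starting at $R'$. If $R'$ does not exist or $\out(u')=1$, then $\out(u)=3$. Otherwise $\out(u)=2$ if $R'$ has type $1$, and $\out(u)=5-\out(\overline{u'})$ if $R'$ has type $0$.
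\end{enumerate}
\end{lemma}

\begin{proof}
Let $C$ be the last letter. It is the last letter that any $R$-letter meets, and it does not change those of type $0$. By Lemma~\ref{lem:zero}, the $R$-letters that meet $C$ as brackets are therefore exactly the unmatched ones.

(1) The letter $C$ starts with signal $1$. After meeting $R$, or throughout if $R$ does not exist, it meets only plain letters. These do not affect whether its signal is $1$. If $R$ is a bracket, $C$ leaves it with a signal other than $1$. If $R$ has type $1$, apply Lemma~\ref{lem:lit}.

(2) After $R'$, or throughout if $R'$ does not exist, $C$ meets only brackets. These turn $1$ into $3$ and fix $2$ and $3$. This gives the first case, and shows that otherwise $\out(u)=\out(u')\ne1$. If $R'$ has type $1$, this value is $2$ by (S1). If $R'$ has type $0$, it meets $C$ as a plain letter with signal $v=\out(\overline{u'})$. The signal of $C$ is then $2$ or $3$, and in both cases (S2) turns it into $5-v$.
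\end{proof}

In part (2), the condition $\out(u')=1$ is decided by part (1), and $\out(\overline{u'})$ is given by Lemma~\ref{lem:zero}. So no further recursion is involved. We can now state the solution of King.

\begin{theorem}\label{thm:king}
For every nonempty partition $\lambda$ there is a pair $(i,j)\in\Lambda$ with $-p(i,j)\in\{0,1\}^2$. For any such pair, the value of King on $\lambda$ is
\[
\begin{cases}
0 & \text{if } p(i,j)=(0,0),\\
h(i,j) & \text{if } p(i,j)=(-1,0),\\
v(i,j) & \text{if } p(i,j)=(0,-1),\\
\mex\{0,h(i,j),v(i,j)\} & \text{if } p(i,j)=(-1,-1),
\end{cases}
\]
where $h(i,j)$ and $v(i,j)$ are given by \eqref{eq:hv} and Lemmas~\ref{lem:zero} and~\ref{lem:one}.
\end{theorem}

\begin{proof}
The origin or one of its options is in $\PP$, so the pair exists by Theorem~\ref{thm:kingP}. The four cases follow from the definitions of $h$, $v$ and $\SG$.
\end{proof}

For example, let $\lambda=\br{5,4^3,2^2}$. The corners are $(-4,0)$, $(-3,-3)$ and $(-1,-5)$, so $W_1=C^1_1R^1_1\op$ and $W_2=\cl\,\op$. Formula \eqref{eq:p} gives $p(2,-1)=(-1,-1)$, and the corresponding factor of $W$ is $R^1_1\op\cl\op\cl$. Since $L(\op\cl\op\cl)=3,2,3,2$, Lemma~\ref{lem:zero} gives $h(2,-1)=2$. Lemma~\ref{lem:one} gives $v(2,-1)=\out(\cl\,\op\cl\,C^1_1)=1$. The value is $\mex\{0,2,1\}=3$.

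\section{The complexity of King}\label{sec:kingtime}

The lower bound comes from the sensitivity of the staircase to the removal of a single box.

\begin{lemma}\label{lem:sens}
Let $r\ge4$ and $r\equiv1\pmod3$. King on the staircase with $r$ rows is losing. There are $(r-1)/3$ parts, each at least $2$, such that decreasing any one of them by $1$ gives a winning position.
\end{lemma}

\begin{proof}
A move from a staircase leads to a staircase with one or two fewer rows, so by induction its value is $(r-1)\bmod 3$, as noted in \cite{Chess}.

Let $s,t\ge0$ with $s+t=(r-4)/3$, and put $x=2s+t+2$ and $y=s+2t+1$. Since $x+y=r-1$, the point $(-x,-y)$ is a corner. Remove it. The new partition has one index $\ell$ with $(w_\ell,d_\ell)=(2,2)$. The word $W_\ell$ is preceded by $y-1\ge t$ copies of $C^1_1R^1_1$ and followed by $x-1\ge s$ copies. Let $i$ be the number of the first $C$-letter after $W_\ell$, and $j$ the number of the last $R$-letter before it. By \eqref{eq:glue} we have $p(i,j)=(1-x,1-y)$. Hence
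\[
p(i+s,j+t)=(1-x,1-y)+(2s+t,\,2t+s)=(-1,0),
\]
and the origin is in $\NN$. The $(r-1)/3$ choices of $t$ change different parts.
\end{proof}

\begin{theorem}\label{thm:kingtime}
Let $\lambda$ be a partition of $n$ with $k$ corners. The value of King on $\lambda$ can be computed
\begin{enumerate}
\item in $O(k)$ time units from the ordered list of corners or the exponential representation;
\item in $O(\sqrt n)$ time units from the list of parts;
\item in space $O(\log n)$ from the Young diagram.
\end{enumerate}
Every deterministic algorithm that decides the winner from the list of parts needs $\Omega(\sqrt n)$ time units on some partition of size at most $n$.
\end{theorem}

\begin{proof}
(1) We store $W$ as a list of $O(k)$ runs of brackets and single letters. Write $c_1=(-x,-y)$. The pair in Theorem~\ref{thm:king} is a solution in $\Lambda$ of
\[
i=\lfloor (x-B(j))/2\rfloor,\qquad j=\lfloor (y-A(i))/2\rfloor .
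\]
We always have $0\le A(i)<k$. So for $t=0,1,\dots,k-1$ we put $j=\lfloor(y-t)/2\rfloor$, compute $i$ from the first equation, and stop as soon as $A(i)=t$ and $(i,j)\in\Lambda$. As $t$ grows, $j$ weakly decreases and $i$ weakly increases. Two pointers moving through the list therefore do all this in $O(k)$ time units.

Consider a factor of $W$ or its mirror image. One pass decides whether it is lit. Its brackets can be matched with a stack of runs, where each operation matches as many brackets as possible between the current run of $\cl$ and the top run of $\op$. Every operation exhausts a run. After deleting the letters of type $1$, we obtain a forest of $O(k)$ nested groups $\op^s u'\cl^s$ and plain letters.

The sequence of such a group is $L(u')$ with $s$ threes followed by $s$ twos inserted after the first $c(u')$ entries. We compute the length and the number of $C$-letters of every group from the inside out. To find a given entry of $L$, we scan the outermost groups and letters for the one containing it. Either the entry is a label or an inserted entry and we are done, or we adjust its index and descend into $u'$. No node is scanned twice. Lemmas~\ref{lem:zero} and~\ref{lem:one} require a bounded number of these computations.

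(2) By doubling and then binary search, each multiplicity $m_\ell$ is found in $O(1+\log m_\ell)$ time units. The parts $q_\ell$ are distinct, so $k\le\sqrt{2n}$, and the inequality of arithmetic and geometric means gives
\[
(k/e)^k\prod_\ell m_\ell\le k!\prod_\ell m_\ell\le\prod_\ell q_\ell m_\ell\le (n/k)^k .
\]
Hence $\sum_\ell\ln m_\ell\le 2k\ln(\sqrt{en}/k)\le2\sqrt{en}$. Now apply (1).

(3) All numbers in (1) have $O(\log n)$ bits. Any letter of $W$ can be recomputed from the diagram when it is needed. Heights, mates of brackets, lengths of items and numbers of $C$-letters are found by counting. The descent, carried out one pair of brackets at a time, stores only the ends of the current factor and one index.

For the lower bound, run the algorithm on the staircase of Lemma~\ref{lem:sens}, with $r$ as large as the size bound $n$ permits. It must read each of the $(r-1)/3$ parts mentioned there, since otherwise it gives the same answer on a winning position.
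\end{proof}

\section{Rook}\label{sec:rook}

We now show that the values of Rook are hard to compute, already on staircases from which some corners have been removed.

\subsection{Staircases with corners removed}

Fix a finite set $S\subset\Z$. Consider the game whose positions are the integer intervals $[a,b]$, except for the singletons $[s,s]$ with $s\in S$. A move shortens the interval at one of its ends, by any amount. The \emph{length} of $[a,b]$ is $b-a$.

Identify the box in row $i$ and column $j$ of a Young diagram with $[a+i-1,\,b-j+1]$. For $a<b$, the game starting at $[a,b]$ is then Rook on the staircase with $b-a+1$ rows, from which the corners corresponding to $S\cap[a,b]$ have been removed.

Call an interval \emph{special} if it is one of the excluded singletons, or if its value differs from its length. Two special intervals of the same length are \emph{consecutive} if no other special interval of that length starts between their left ends. Their \emph{hull} is the smallest interval containing both.

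\begin{lemma}\label{lem:hull}
An interval of positive length is special if and only if it is the hull of two consecutive special intervals of the same length.
\end{lemma}

\begin{proof}
We claim that for $t\ge1$, the values of the positions with left end $a$ and length less than $t$ are $0,1,\dots,t-1$, with one omission if $a\in S$. The omitted value is the greatest length below $t$ of a special interval with left end $a$. The same holds for right ends.

This is clear for $t=1$. Assume it for $t$, and let $[a,b]$ have length $t$. If $a,b\in S$ and the two omitted values are the same number $\ell$, then $[a,b]$ has value $\ell$. It is then special, and $t$ becomes the omitted value at both ends. In all other cases $[a,b]$ has value $t$ and the omissions do not change. This proves the claim. It also shows that both ends of a special interval lie in $S$, and gives the following criterion.
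\begin{quote}
An interval of positive length is special exactly when its ends lie in $S$ and its longest special proper prefix and suffix have equal lengths.
\end{quote}

Let $I$ and $J$ be consecutive special intervals of length $\ell$, with $I$ on the left. Suppose their hull has a special proper prefix longer than $I$, and take the shortest one. By the criterion, it has a special suffix of length $\ell$. This suffix starts strictly between $I$ and $J$, a contradiction. So $I$ is the longest special proper prefix of the hull. Likewise $J$ is its longest special proper suffix, and the hull is special.

Conversely, let $I$ and $J$ be the longest special proper prefix and suffix of a special interval. They have the same length. If they were not consecutive, the hull of $I$ and the next special interval of that length would be a longer special proper prefix.
\end{proof}

It is easier to design a computation in the plane. The \emph{level} of a point $(x,y)\in\Z^2$ is $x+y$. The \emph{join} of two points is their coordinatewise maximum. Given a finite set $\Sigma\subset\Z^2$ of \emph{seeds}, we build its \emph{closure} $\Sigma^*$ by going through the levels in increasing order. A point belongs to $\Sigma^*$ if it is a seed, or if it is the join of two points of $\Sigma^*$ that lie on a common lower level and have no point of $\Sigma^*$ between them.

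\begin{lemma}\label{lem:seeds}
Let $\Sigma$ consist of $m$ points with positive coordinates, no two in the same row or column. Put $Q=3m+3$ and $I_{(x,y)}=[-Qx,\,Qy+1]$. There is a set $S$, computable in logarithmic space, such that for every point $z$ with positive coordinates, $I_z$ is special if and only if $z\in\Sigma^*$.
\end{lemma}

\begin{proof}
To the $e$th seed $(x,y)$ we attach two \emph{tags} of length $3e+1$, namely
\[
[-Qx,\,-Qx+3e+1]\qquad\text{and}\qquad[Qy-3e,\,Qy+1].
\]
The $2m$ tags are disjoint. Let $S$ be the set of their ends. In increasing order, the elements of $S$ are alternately $0$ and $1$ modulo $3$. The hulls of consecutive special singletons are the tags and the gaps between tags.

Modulo $3$, a tag runs from $0$ to $1$ and a gap runs from $1$ to $0$. Intervals of these two kinds never have the same length, and the hull of two intervals of one kind is again of that kind. By Lemma~\ref{lem:hull} and induction on the length, every special interval of positive length is of one of the two kinds, and those of the first kind are generated from the tags alone.

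Each tag has length less than $Q$, and it shares its length with just one other tag. The hull of the two is $I_z$, where $z$ is their seed. In general $I_z$ has length $Q(x+y)+1>Q$ for $z=(x,y)$. So $I_z$ and $I_{z'}$ have equal lengths exactly when $z$ and $z'$ are on the same level. Betweenness on a level is preserved, and hulls correspond to joins. Thus the special intervals of the first kind are the tags and the intervals $I_z$ with $z\in\Sigma^*$.
\end{proof}

\subsection{Simulating a network}

We keep the parts of the construction from interfering by the familiar device of placing them along a parabola. Put $t_g=20N^2g+g^2$ for $1\le g\le N$.

\begin{lemma}\label{lem:sidon}
Let $(\sigma,\tau)$ be $(3,-2)$, $(1,1)$ or $(1,2)$. Then the numbers $\sigma t_g+\tau t_{g'}$ with $1\le g\le g'\le N$ are distinct.
\end{lemma}

\begin{proof}
Since $|\sigma g^2+\tau g'^2|\le5N^2$, the number determines both $\sigma g+\tau g'$ and $\sigma g^2+\tau g'^2$. The identity
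\[
(\sigma+\tau)(\sigma g^2+\tau g'^2)-(\sigma g+\tau g')^2=\sigma\tau(g'-g)^2
\]
then determines $g'-g$. As $\sigma+\tau\neq0$, we recover $g$ and $g'$.
\end{proof}

\begin{lemma}\label{lem:closure}
From a network on $N$ vertices one can compute, in logarithmic space, a point $z$ and a set $\Sigma$ of $O(N)$ seeds, no two in the same row or column, such that $z\in\Sigma^*$ if and only if $N$ is a $\PP$-position. All coordinates are $O(N^3)$ in absolute value.
\end{lemma}

\begin{proof}
For each vertex $g$ we take a copy of the following \emph{gate}, translated by $(100t_g,200t_g)$. The underlined points are seeds.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|l}
\text{level} & \text{points}\\ \hline
1 & \text{inputs }(0,1)\text{ and }(1,0)\\
2 & \underline{(-1,3)},\quad Z=(1,1),\quad \underline{(4,-2)}\\
4,\ 5 & (1,3),\quad (4,1)\\
7 & \underline{(2,5)},\quad Z'=(4,3),\quad \underline{(8,-1)}\\
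9,\ 11 & \text{outputs }(4,5)\text{ and }(8,3)\\
13 & (8,5)
\end{array}
\]
To each arc $g'\to g$ we assign an output $(x,y)$ of the gate of $g$ and an input $(x',y')$ of the gate of $g'$, using none of them twice. Since $g<g'$, we have $x<x'$ and $y<y'$. The \emph{wire} of the arc consists of the \emph{bend} $(x,y')$ and the two seeds
\[
s_1=(x+y-y',\;y'),\qquad s_2=(x',\;x+y'-x').
\]
The seed $s_1$ is on the level of the output, and their join is the bend. The seed $s_2$ is on the level of the bend, and their join is the input. Finally, every input without a wire is made a seed.

We check that there are no other coincidences. The first coordinate, second coordinate and level of a listed point have the respective forms
\[
100(3t_g-2t_{g'})+e,\qquad 100(t_g+t_{g'})+e,\qquad 100(t_g+2t_{g'})+e,
\]
where in each expression $|e|\le13$, and either $g=g'$ or $g'\to g$ is an arc. By Lemma~\ref{lem:sidon}, each expression determines its $g$, $g'$ and $e$.

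An arc accounts for the first coordinate of just one seed, namely its $s_1$. It accounts for the second coordinate of just one seed, namely its $s_2$, and for just one level, that of its bend. For $g=g'$, the first coordinates of seeds have $e=-1,4,2,8$ from the gate and $e=0,1$ from the two inputs or their wires. The second coordinates similarly have $e=3,-2,5,-1$ and $e=1,0$. So no two seeds share a row or column. Moreover, the only listed points sharing a level are those on level $1$, $2$ or $7$ of one gate, an output with its $s_1$, and a bend with its $s_2$.

The join of any two listed points on a common level is again listed. By induction on the level, $\Sigma^*$ contains only listed points, and the following statements hold.
\begin{itemize}
\item An input with a wire lies in $\Sigma^*$ exactly when the output at the start of the wire does.
\item The point $Z$ lies in $\Sigma^*$ exactly when both inputs of its gate do.
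\item The point $Z'$ lies in $\Sigma^*$ exactly when $Z$ does not, because $Z'$ is the join of the two seeds on either side of $Z$.
\item Each output lies in $\Sigma^*$ exactly when $Z'$ does.
\end{itemize}
Hence the point $Z$ of a vertex lies in $\Sigma^*$ if and only if this is true of none of its options. This is the recursion for $\PP$-positions, and we let $z$ be the point $Z$ of the vertex $N$.
\end{proof}

\begin{theorem}\label{thm:rook}
It is $\cP$-complete to decide, given $r$ and a Young diagram $\lambda$ obtained by removing some corners from the staircase with $r$ rows, whether Rook on $\lambda$ has value $r-1$. Consequently, deciding the winner of a sum of two games of Rook on given Young diagrams is $\cP$-complete.
\end{theorem}

\begin{proof}
Given a network, take $\Sigma$ and $z$ from Lemma~\ref{lem:closure}. Translate them so that all coordinates are positive, and take $S$ from Lemma~\ref{lem:seeds}. The game starting at $I_z$ is Rook on a diagram of the stated form. Here $r-1$ is the length of $I_z$, so $r=O(N^4)$ and the diagram can be written in logarithmic space. Its value is $r-1$ exactly when $N$ is not a $\PP$-position. Since $\cP$ is closed under complement, Lemma~\ref{lem:network} gives the first statement.

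The full staircase has value $r-1$, by Lemma~\ref{lem:hull} with $S=\emptyset$. Using it as the second summand gives the second statement.
\end{proof}

\section{Queen}\label{sec:queen}

We proceed in two steps. First we simulate a network by a queen that may stop only where a chosen row, a chosen column and a chosen diagonal meet. Then we build a board that enforces such a restriction.

\subsection{A queen confined to chosen lines}

Fix a network. For an arc $g'\to g$ with port $\sigma$ at $g$ and port $\tau$ at $g'$, define two triples. The triple $T$ is obtained from $(g,g,g)$ by putting $g'$ in coordinate $\sigma$. The triple $T'$ is obtained from $(g',g',g')$ by putting $g$ in coordinate $\tau$. Let $\TT$ consist of these triples for all arcs, together with all triples $(g,g,g)$. We regard $\TT$ as a game in which a move decreases one coordinate and stays in $\TT$.

\begin{lemma}\label{lem:triples}
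\begin{enumerate}
\item The triple $(N,N,N)$ is a $\PP$-position of $\TT$ if and only if $N$ is a $\PP$-position of the network.
\item If a triple agrees on each pair of coordinates with some member of $\TT$, then it belongs to $\TT$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose two members of $\TT$ agree in two coordinates. If the two common entries differ, the members are the triples $T$ and $T'$ of one arc. If both entries equal $g$, each member is either $(g,g,g)$ or comes from an arc whose port at $g$ is the remaining coordinate. There is at most one such arc, and it gives one such triple. So the moves are exactly $(g',g',g')\to T'\to T\to(g,g,g)$. The game is thus the network with every arc subdivided twice.

(2) Distinct entries of the triple are adjacent in the network. As there are no triangles, the triple is constant or its entries are the ends of one arc $g'\to g$. In the second case, list the coordinates with $\sigma$ first and $\tau$ last. The only members of $\TT$ containing both $g$ and $g'$ then read $(g',g,g)$ and $(g',g',g)$. In both, every $g'$ precedes every $g$. This is a condition on pairs of coordinates, so our triple satisfies it too, and it is one of the two.
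\end{proof}

We pass to the plane by the usual encoding of tuples as digits. Let
\[
\pi(i,j,l)=(i+Nj,\;Nj+N^2l).
\]
Let $X$, $Y$ and $\Delta$ be the sets of values of $x$, $y$ and $x-y$ over all $(x,y)\in\pi(\TT)$, and put
\[
F=\{(x,y)\in X\times Y: x-y\in\Delta\}.
\]

\begin{lemma}\label{lem:plane}
The map $\pi$ is a bijection from $\TT$ to $F$, and the moves of $\TT$ correspond exactly to the queen moves between points of $F$.
\end{lemma}

\begin{proof}
For $(x,y)=\pi(i,j,l)$ we have $x-y=i-N^2l$. So $x$, $y$ and $x-y$ determine, and are determined by, the pairs $(i,j)$, $(j,l)$ and $(i,l)$. Also, $\pi$ is increasing in each coordinate. This gives injectivity and the statement about moves.

Let $(x,y)\in F$. Write $x=i+Nj$, $y=Nj'+N^2l$ and $x-y=i'-N^2l'$, where each pair comes from a member of $\TT$. Then $(i-i')+N(j-j')-N^2(l-l')=0$. All three differences are less than $N$ in absolute value, so they vanish. By Lemma~\ref{lem:triples}(2), $(i,j,l)\in\TT$.
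\end{proof}

\subsection{Building the board}

We use losing positions near the boundary to block the unwanted lines. Let $E=2N^3$, so that $X,Y\subseteq[1,E]$ and $\Delta\subseteq[-E,E]$. Put $\varphi(x,y)=(8E+8x,\,8E+8y)$. Call the columns $8E+8x$ with $x\in X$, and the rows $8E+8y$ with $y\in Y$, \emph{free}.

We define a set $K$ in three parts.
\begin{itemize}
\item For each $e$ with $|e|\le E$, it contains a \emph{block} of four points, the translate by $(4e-1,\,1-4e)$ of
\begin{align*}
&\{(0,0),(1,-1),(2,-2),(3,-3)\} &&\text{if } e\notin\Delta,\\
&\{(0,0),(1,-2),(2,-3),(3,-1)\} &&\text{if } e\in\Delta.
\end{align*}
In the second case we call the translate of $(3,-1)$ an \emph{inner point}.
\item If $y_1<y_2<\cdots$ are the rows above $4E+1$ that are not free, it contains the points $(-4E-1-s,\;y_s)$ for $s\ge1$.
\item If $x_1<x_2<\cdots$ are the columns to the right of $4E+2$ that are not free, it contains the points $(x_s,\;-4E-2-s)$ for $s\ge1$.
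\end{itemize}
Let $U$ be the upward closure of $K$. It is a board, and its corners are the points of $K$ other than the inner points.

\begin{lemma}\label{lem:board}
Let $F_0$ be the set of $\PP$-positions of a queen that may stop only on $F$. The set of $\PP$-positions of Queen on $U$ is $K\cup\varphi(F_0)$.
\end{lemma}

\begin{proof}
The blocks use each column from $-4E-1$ to $4E+2$, and each row from $-4E-2$ to $4E+1$, exactly once. Hence a row or column contains no point of $K$ if it is free, and exactly one otherwise.

Index the diagonals by $x-y$. Block $e$ uses the diagonals $8e+\{-2,0,2,4\}$ if $e\notin\Delta$, and $8e+\{-2,1,2,3\}$ if $e\in\Delta$. The other points of $K$ use distinct diagonals, which are at most $-8E-4$ or at least $8E+6$. So no two points of $K$ share a line, and no point of $K$ shares a line with a point of $\varphi(F)$. The map $\varphi$ preserves queen moves in both directions. Therefore no move joins two points of $K\cup\varphi(F_0)$.

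Let $z\in U$ lie outside this set. We must find a move into it. Suppose first that the row of $z$ contains a point of $K$. If that point is to the left of $z$, we move there. Otherwise it is an inner point, and $z$ is the translate of $(1,-1)$ or $(2,-1)$ in its block. Then a point of $K$ lies directly below $z$. The case where the column of $z$ contains a point of $K$ is similar: the only positions directly below an inner point are the translates of $(3,-2)$ and $(3,-3)$, and each has a point of $K$ to its left.

It remains to consider $z=\varphi(x,y)$ with $x\in X$ and $y\in Y$. Put $e=x-y$, so that $|e|\le E$. If $e\notin\Delta$, there is a diagonal move from $z$ to $(4e,-4e)\in K$. If $e\in\Delta$, then $(x,y)\in F\setminus F_0$, and there is a move to $\varphi(F_0)$.
\end{proof}

\begin{theorem}\label{thm:queen}
Deciding the winner of Queen on a given Young diagram is $\cP$-complete.
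\end{theorem}

\begin{proof}
Given a network, let $\lambda$ be the diagram formed by the points of $U$ below $\varphi(\pi(N,N,N))$. It has $O(N^3)$ rows and columns. Membership in $X$, $Y$ and $\Delta$ can be tested in logarithmic space, and the corners are then found by counting. So $\lambda$ can be written in logarithmic space. By Lemmas~\ref{lem:triples}, \ref{lem:plane} and~\ref{lem:board}, Queen on $\lambda$ is losing exactly when $N$ is a $\PP$-position of the network. Now apply Lemma~\ref{lem:network}.
\end{proof}

\section{The classification of Impartial chess}\label{sec:class}

\begin{theorem}
Suppose that the input is a Young diagram and play is normal. The value is computable in logarithmic space for Pawn, Knight, Bishop and King, and determining it is $\cP$-complete for Rook and Queen. Deciding the winner is $\cP$-complete for Queen, and it is in $\cL$ for the other five pieces.
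\end{theorem}

\begin{proof}
Bishop is a Nim heap whose size is one less than the number of boxes on the main diagonal. Pawn and Knight have two linearly independent moves $m,m'$, and each is Downright on the diagram $\{(i,j)\in\Z_{\ge0}^2:-im-jm'\in U_\lambda\}$ \cite[Section~3.3]{Chess}. The value of Downright equals its value on the hook at the last box of the main diagonal, and that is given by a parity rule in the two side lengths of the hook \cite{LCTR}. Rook on a partition with $r$ parts, other than $\br1$, is losing if and only if $\lambda_1=r$ and deleting the first row and column leaves a diagram containing the staircase with $r-1$ rows \cite[Theorem~3.16]{Chess}. All these rules can be evaluated in logarithmic space. The remaining statements follow from Theorems~\ref{thm:kingtime}, \ref{thm:rook} and~\ref{thm:queen}.
\end{proof}

Under mis\`ere play, a player who cannot move wins. By the truncation theorem of \cite{LCTR}, a nonterminal position is losing under mis\`ere play exactly when it is losing under normal play once all terminal positions are deleted. For King and Queen, this means passing from $\lambda\ne\br1$ to the partition $\lambda^-$ obtained by removing all corners.

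\begin{corollary}
The winner of mis\`ere King can be found within the three upper bounds of Theorem~\ref{thm:kingtime}. Deciding the winner of mis\`ere Queen on a given Young diagram is $\cP$-complete.
\end{corollary}

\begin{proof}
The exponential representation of $\lambda^-$ has at most $2k$ terms, and it is obtained from that of $\lambda$ in one pass. This gives the first statement.

For the second, let $\lambda$ be the diagram constructed in Theorem~\ref{thm:queen}. For each of its corners $c$, there is another corner in the column just to the right of $c$ or in the row just above $c$. Accordingly, $c-(0,1)$ or $c-(1,0)$ is a box whose addition to $\lambda$ gives a Young diagram. Add all addable boxes to $\lambda$ at once, and call the result $\kappa$. The added boxes are corners of $\kappa$, and no corner of $\lambda$ remains one. Hence $\kappa^-=\lambda$, and mis\`ere Queen on $\kappa$ has the same winner as normal Queen on $\lambda$.
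\end{proof}

\section{Open Problems}\label{sec:open}

\paragraph{Compact representations:}
Our hardness results concern diagrams written out in full, and they do not exclude fast sequential algorithms. If the corners are given in binary, Theorem~\ref{thm:kingtime} solves King in polynomial time, while the direct algorithms for the value of Rook and the winner of Queen take exponential time. Are these two problems $\mathsf{EXPTIME}$-complete?

\paragraph{Periodic boundaries:}
The boards in Sections~\ref{sec:rook} and~\ref{sec:queen} store a whole circuit in their boundary. Can Rook or Queen simulate a universal Turing machine on a board whose boundary is eventually periodic in both directions?

\paragraph{Other short-range pieces:}
The solution of King relies on its third move being the sum of the other two. Which finite sets of moves give values that are computable in logarithmic space on all Young diagrams? Is there a piece with three moves for which the problem is $\cP$-complete?

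\end{document}
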